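\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\U}{\mathsf U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bi}{{\bar\imath}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Asymptotic Normality in Reduced-Rank Matrix Autoregression\\ over the Optimal Range of Dimensions, for All Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

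\begin{document}
\maketitle

\noindent{\bf Abstract.} In the reduced-rank matrix autoregressive model, a $d_1\times d_2$ series of length $T$ is driven by two coefficient matrices of ranks $k_1$ and $k_2$. Xiao, Han, Chen and Ampadu-Kissi proved central limit theorems for this model with fixed dimensions, and suggested that low rank alone would not give consistency when the dimensions diverge. We show that it gives asymptotic normality at the parametric rate. For arbitrary ranks, sub-Gaussian errors with unrestricted covariance structure, and $T\ge\log^{10}(d_1+d_2)$, we construct asymptotically normal estimators and consistent standard errors whenever
\[
d_1/k_2+d_2/k_1\le c\,T .
\]
The dimensions may therefore be far larger than $T$, and no sparsity is used. If the left side is $o(T)$, the limiting variances are exactly those of the fixed-dimensional theory. If it is of larger order than $T$, no estimator attains the parametric rate, whatever the ranks.

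\bigskip
\noindent{\bf Keywords:} Bias correction; High-dimensional inference; Matrix time series; Reduced-rank regression; U-statistics

\section{Introduction}

When many indicators are recorded for many units over time, the data form a series of matrices. The matrix autoregressive (MAR) model of \citet{cxy} describes such a series by one coefficient matrix acting on the rows and another acting on the columns. \citet{xhca} constrained the ranks of these matrices, which gives the reduced-rank MAR (RRMAR) model. Their main results, Theorems 1 and 2, are central limit theorems for a least squares estimator (RR.LS) and a likelihood estimator (RR.CC). Both theorems keep the dimensions fixed. The diverging case is left open, with the suggestion that even consistency would need sparsity or some other structure.

Several error bounds are available in high dimensions. \citet{lx} obtained rates for multilinear tensor autoregressions, and \citet{fzw} analyzed gradient descent for an RRMAR model with common factors. Most recently, \citet{xskm} treated regularized MAR models; their oracle rates for nuclear norm penalties assume $T\gtrsim d_1+d_2$. These are bounds on norms of the error. The distribution theory that we know of, including the impulse response inference of \citet{hrw}, is for fixed dimensions.

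In this paper we determine, up to a constant factor, the range of dimensions in which the central limit theorems can be extended. It is governed by
\begin{equation}\label{eq:dstar}
d_*=\frac{d_1}{k_2}+\frac{d_2}{k_1},
\end{equation}
which is, up to constants, the number of parameters divided by $k_1k_2$. We correct the bias of the least squares estimator and of a weighted version of it. For $d_*\le cT$, the corrected estimators of linear contrasts, singular values and singular vectors are asymptotically normal about the true values. For $d_*=o(T)$, they have the variances found by \citet{xhca}. For $d_*/T\to\infty$, the parametric rate is impossible. With bounded ranks, the range includes dimensions proportional to $T$. With $d_1=d_2$ and $k_1=k_2=\sqrt{d_1}$, it includes $d_1\asymp T^2$. With full ranks and $d_1\asymp d_2$, a polylogarithmic $T$ is enough.

The correction replaces each term of a Taylor expansion by a U-statistic. This idea goes back to \citet{robins}. It was developed for smooth functionals of a mean by \citet{kl} and by \citet{ck}, who use expansions of logarithmic order and reach dimensions nearly linear in the sample size. See \citet{lin} for the jackknife and for the bias of uncorrected Z-estimators. In the Banach space theory, the expansion is controlled by a norm of the error of the sample mean. Here the natural norm of that error is of order at least $\sqrt{(d_1+d_2)/T}$, which may diverge in our range. Our main technical result, Lemma~\ref{lem:kernel}, shows that the Taylor coefficients nevertheless behave as if the dimension were $d_*$. Its proof follows the estimating equations along complex Gaussian perturbations, and uses the fact that holomorphic functions average out under such perturbations. That fact is a classical debiasing device \citep{stef}.

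Section~\ref{sec:model} gives the model and the assumptions, and Section~\ref{sec:est} defines the estimators. The limit theorems are in Section~\ref{sec:asymp} and the lower bound is in Section~\ref{sec:lower}. The Appendix contains the proofs.

\subsection{Notations}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms; $\|\cdot\|_F$ is also used for tensors and for pairs of matrices. A prime denotes the transpose without conjugation, and $\langle M,N\rangle=\tr(M'N)$. Put $d=d_1+d_2$, $p=d_1d_2$, and $\bi=3-i$ for $i=1,2$. For a $p\times p$ matrix $S$, the partial contractions are defined by
\[
\langle S\{M_2\}_1,M_1\rangle=\langle S,M_2\otimes M_1\rangle=\langle S\{M_1\}_2,M_2\rangle ,
\]
where $M_i$ is $d_i\times d_i$. They satisfy $\|S\{M\}_i\|\le\|S\|\|M\|_*$. If $S=\vect(X)\vect(Y)'$, then $S\{M\}_1=XMY'$ and $S\{M\}_2=X'MY$. For a pair $h=(\Delta_1,\Delta_2)$ of $d_i\times d_i$ matrices, let
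\[
|h|_\infty=\max_i\|\Delta_i\|,\qquad |h|_2^2=\sum_ik_\bi\|\Delta_i\|_F^2,\qquad |h|_1=\sum_ik_\bi\|\Delta_i\|_* .
\]
A symmetric $m$-linear form $Q_m$ is identified with its tensor, and $Q_m(N)$ means $Q_m(N,\dots,N)$. Positive constants $c,C$ may change between lines. They depend only on the constants $\kappa,\kappa_\psi$ introduced below.

\section{Reduced-Rank MAR Model}\label{sec:model}

We observe $X_0,\dots,X_T$ from the stationary solution of
\begin{equation}\label{eq:model}
X_t=A_1X_{t-1}A_2'+E_t,\qquad \rk A_i=k_i\in\{1,\dots,d_i\},\qquad \|A_1\|_F=1 .
\end{equation}
Since the ranks may grow, it is convenient to rescale to $B_1=\sqrt{k_1}A_1$ and $B_2=A_2/\sqrt{k_1}$. Write $x_t=\vect(X_t)$, $e_t=\vect(E_t)$, $\Phi=B_2\otimes B_1$ and $\Gamma=\E x_tx_t'$. The model may change with $T$. For a fixed $\kappa\ge4$ we assume:
\begin{enumerate}
\item[(A1)] $e_t=\Sigma_e^{1/2}z_t$, where the $z_t$ are i.i.d. with independent coordinates of mean zero, variance one and sub-Gaussian norm at most $\kappa$. The eigenvalues of $\Sigma_e$ lie in $[1/\kappa,\kappa]$.
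\item[(A2)] $\|\Phi^s\|\le\kappa(1-1/\kappa)^s$ for all $s\ge0$.
\item[(A3)] The nonzero singular values of $B_1$ and $B_2$ lie in $[1/\kappa,\kappa]$.
\end{enumerate}
These imply $\kappa^{-1}I\preceq\Gamma\preceq\gamma I$ with $\gamma=\kappa^4$. The ranks and $\kappa$ are taken as known.

The target is a real number $\theta=\psi(B_1,B_2)$. We call $\psi$ \emph{admissible} if, for a fixed $\kappa_\psi$, it is holomorphic on the complex $|\cdot|_\infty$-ball of radius $1/\kappa_\psi$ about $(B_1,B_2)$, real at real points, and $\kappa_\psi$-Lipschitz there for $|\cdot|_2$. The basic examples are the \emph{contrasts}
\begin{equation}\label{eq:contrast}
\theta=\sqrt{k_2}\langle M_1,B_1\rangle+\sqrt{k_1}\langle M_2,B_2\rangle=\sqrt{k_1k_2}\langle M_1,A_1\rangle+\langle M_2,A_2\rangle,
\end{equation}
with $\|M_1\|_F^2+\|M_2\|_F^2\le1$. The rate $\sqrt T$ for $\theta$ thus means the rate $\sqrt{Tk_1k_2}$ for $A_1$ and $\sqrt T$ for $A_2$.

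We next recall the fixed-dimensional variance. Let $\cT$ be the space of pairs $h=(\Delta_1,\Delta_2)$ such that $\Delta_i$ is tangent at $B_i$ to the matrices of rank $k_i$, and $\langle B_1,\Delta_1\rangle=0$. Put $\dot\Phi(h)=B_2\otimes\Delta_1+\Delta_2\otimes B_1$. The two summands are orthogonal, so $\|\dot\Phi(h)\|_F\asymp|h|_2$. For a positive definite weight matrix $\Omega$, let $\zeta_t\in\cT$ solve
\begin{equation}\label{eq:zeta}
\tr\{\Omega\,\dot\Phi(\zeta_t)\,\Gamma\,\dot\Phi(h)'\}=e_t'\,\Omega\,\dot\Phi(h)\,x_{t-1}\quad\text{for all }h\in\cT,
\end{equation}
and define $v^2(\Omega)=\Var(D\psi[\zeta_t])$, the derivative being taken at $(B_1,B_2)$. Equation \eqref{eq:zeta} is the linearized normal equation of RR.LS when $\Omega=I$. It is that of RR.CC when $\Omega=\Sigma_e^{-1}$ and $\Sigma_e=\Sigma_2\otimes\Sigma_1$. Hence $v^2(I)$ and $v^2(\Sigma_e^{-1})$ are the variances that the matrices $\Xi^{\rm ls}$ and $\Xi^{\rm cc}$ of \citet{xhca} assign to $\theta$.

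\section{Estimation}\label{sec:est}

Let
\[
K=\lceil\log^2(dT)\rceil,\qquad \delta=(d_*+K)/T,\qquad T_1=\lceil T\sqrt\delta\,\rceil,\qquad n=\lfloor\sqrt T\rfloor .
\]
Divide the transitions $(X_{t-1},X_t)$ into two initial segments of length $T_1$, followed by $n$ blocks of length $L$. Leave a gap of $K^2$ transitions between consecutive pieces, and take $L$ as large as possible. Put $T_0=nL$.

Let $\cH$ be the Euclidean space of pairs $S=(S_0,S_1)$ of real $p\times p$ matrices with $S_0$ symmetric. The least squares criterion, as a function of second moments, is
\[
\ell(F_1,F_2;S)=\tfrac12\langle S_0,F_2'F_2\otimes F_1'F_1\rangle-\langle S_1,F_2\otimes F_1\rangle .
\]

\subsection{Initial estimates}

Let $S^{(1)}$ and $S^{(2)}$ be the averages of $(x_{t-1}x_{t-1}',x_tx_{t-1}')$ over the two initial segments. Minimize $\ell(F_1,F_2;S^{(1)})$ subject to $\rk F_i\le k_i$ and $\|F_i\|\le\kappa$. Rescale the minimizer, keeping its Kronecker product, to a pair $(\check B_1,\check B_2)$ with $\|\check B_1\|_F^2=k_1$. The common sign of $B_1$ and $B_2$ is not identified, and as usual we align it so that $\langle\check B_1,B_1\rangle\ge0$.

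Next perform one regression update on the second segment. With
\[
S_{xx,i}=S_0^{(2)}\{\check B_\bi'\check B_\bi\}_i,\qquad S_{yx,i}=S_1^{(2)}\{\check B_\bi\}_i,
\]
let $\tilde B_i$ be the singular value decomposition of $S_{yx,i}S_{xx,i}^{-1}$ truncated to rank $k_i$, and let
\[
\tilde\Sigma_i=d_\bi^{-1}\big(S_0^{(2)}\{I\}_i-\tilde B_iS_{xx,i}\tilde B_i'\big).
\]
There are two versions of the procedure. The LS version uses the weights $\Omega_i=I$, and the CC version uses $\Omega_i=\tilde\Sigma_i^{-1}$. In both, $\Omega=\Omega_2\otimes\Omega_1$.

\subsection{Bias correction}

Put $\tilde F_i=\Omega_i^{1/2}\tilde B_i$ and $\tilde S=(\gamma I,\gamma\tilde F_2\otimes\tilde F_1)$. Up to a constant, $\ell(F_1,F_2;\tilde S)$ equals $\frac\gamma2\|F_2\otimes F_1-\tilde F_2\otimes\tilde F_1\|_F^2$. So for $S$ near $\tilde S$, the criterion $\ell(\cdot\,;S)$ has a minimizer $(F_1,F_2)$ of ranks $k_1,k_2$ near $(\tilde F_1,\tilde F_2)$, unique up to rescaling. Define $f(S)=\varphi(F_1,F_2)$, where
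\begin{equation}\label{eq:phi}
\varphi(F_1,F_2)=\psi\big(a^{-1}\Omega_1^{-1/2}F_1,\ a\,\Omega_2^{-1/2}F_2\big),\qquad a=\{\tr(F_1'\Omega_1^{-1}F_1)/k_1\}^{1/2}.
\end{equation}
Thus $f(S)$ is the weighted RR.LS estimate of $\theta$ computed from the moments $S$. It is analytic near $\tilde S$. Let $P$ be its Taylor polynomial of degree $K$ at $\tilde S$, which is a function of the initial estimates.

Let $Y_j\in\cH$ be the average of $(x_{t-1}x_{t-1}',\Omega^{1/2}x_tx_{t-1}')$ over the $j$th block. For a polynomial $Q(S)=\sum_mQ_m(S-S_*)$ of degree at most $n$, define
\[
\U[Q]=\sum_m\binom nm^{-1}\sum_{j_1<\dots<j_m}Q_m(Y_{j_1}-S_*,\dots,Y_{j_m}-S_*).
\]
This is the unique symmetric function of $Y_1,\dots,Y_n$ that is affine in each argument and equals $Q(S)$ when every $Y_j=S$. In particular it does not depend on the center $S_*$. The estimator and its variance estimate are
\begin{equation}\label{eq:estimator}
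\tilde\theta=\U[P],\qquad \tilde\sigma^2=T_0\big(\U[P]^2-\U[P^2]\big).
\end{equation}
We set $\tilde\sigma=(\tilde\sigma^2)_+^{1/2}$. On the exceptional event where some step is undefined, the estimates are set to zero.

\section{Asymptotics}\label{sec:asymp}

Throughout this section, (A1)--(A3) hold, $\psi$ is admissible, $T\to\infty$ and $\log^{10}d\le T$. The ranks are arbitrary.

\begin{theorem}\label{thm:main}
There is $c_0=c_0(\kappa,\kappa_\psi)>0$ such that the following hold for both versions if $d_1/k_2+d_2/k_1\le c_0T$. First, $\sqrt T(\tilde\theta-\theta)=O_P(1)$ and
\[
v^2(\Omega)-o_P(1)\le\tilde\sigma^2\le v^2(\Omega)+Cd_*/T+o_P(1).
\]
Second, if $\liminf v(I)>0$, then
\[
\sqrt{T_0}\,(\tilde\theta-\theta)/\tilde\sigma\Rightarrow N(0,1).
\]
\end{theorem}

The last condition only excludes degenerate targets: $v(I)$ is of the same order as the norm of $D\psi$ on $\cT$. When $d_*/T\to0$, nothing is lost relative to fixed dimensions.

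\begin{theorem}\label{thm:eff}
Suppose that $d_1/k_2+d_2/k_1=o(T)$, and let $v\ge0$.
\begin{enumerate}
\item[(i)] If $v(I)\to v$, the LS version satisfies $\sqrt T(\tilde\theta-\theta)\Rightarrow N(0,v^2)$.
\item[(ii)] If $\Sigma_e=\Sigma_2\otimes\Sigma_1$ and $v(\Sigma_e^{-1})\to v$, the CC version satisfies $\sqrt T(\tilde\theta-\theta)\Rightarrow N(0,v^2)$.
\end{enumerate}
In both cases $\tilde\sigma^2\to v^2$ in probability.
\end{theorem}

Since $\tilde\theta$ is linear in $\psi$, the Cram\'er--Wold device extends Theorem~\ref{thm:eff} to any fixed number of targets. The theorems also cover the loading and composition vectors of the model.

\begin{corollary}\label{cor:svd}
Suppose that a nonzero singular value $s$ of $B_i$ is simple and separated from the others by a fixed constant. Let $u$ be its left or right singular vector, with sign aligned with the initial estimate, and let $a$ be a unit vector. Then $\sqrt{k_\bi}\,s$ and $\sqrt{k_\bi}\,a'u$ are admissible. For the latter, $\liminf v(I)>0$ whenever $\limsup|a'u|<1$.
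\end{corollary}

\begin{remark}
The correction is not a matter of convenience. Any estimator with $\|\hat A_1\|_F=1$, including RR.LS and RR.CC, satisfies
\[
\langle A_1,\hat A_1-A_1\rangle=-\tfrac12\|\hat A_1-A_1\|_F^2 .
\]
The fixed-dimensional theorems give this contrast variance zero. For bounded ranks they can therefore extend to all contrasts only if $\|\hat A_1-A_1\|_F^2=o_P(T^{-1/2})$. A squared error of the usual order $d_1/T$ meets this requirement only when $d_1=o(\sqrt T)$.
\end{remark}

\begin{remark}
By Lemma~\ref{lem:init}, $\tilde B_1$ and $\tilde B_2$ are consistent in spectral norm when $d_*=o(T)$. So under (A1)--(A3) the low-rank structure does suffice for consistency.
\end{remark}

\section{Optimality of the Range}\label{sec:lower}

Let $\mathcal P$ be the set of Gaussian models \eqref{eq:model} that have the given dimensions and ranks, satisfy (A1)--(A3), and have $B_1[1,1]>0$. The last requirement fixes the sign.

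\begin{theorem}\label{thm:lower}
Let $T\to\infty$ and $(d_1/k_2+d_2/k_1)/T\to\infty$, with arbitrary ranks. For every $b>0$ there is a sequence of contrasts \eqref{eq:contrast} such that
\[
\liminf_{T\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal P}\ \Prob\big(\sqrt T\,|\hat\theta-\theta|>b\big)\ge\tfrac12 ,
\]
where the infimum is over all estimators.
\end{theorem}

The order of the range in Theorem~\ref{thm:main} is therefore the best possible for every pair of ranks. The proof uses the freedom of $\Sigma_e$ in (A1); it does not exclude a wider range for separable errors.

\section{Conclusion}

For all ranks, and for $T\ge\log^{10}d$, inference at the parametric rate in the RRMAR model is possible when $d_1/k_2+d_2/k_1$ is a small multiple of $T$, and impossible when it is of larger order. When it is of smaller order, the fixed-dimensional variances remain valid for the corrected estimators.

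The results have limits. They concern corrected estimators, not RR.LS and RR.CC themselves. They use sub-Gaussian errors, whereas two moments suffice in fixed dimensions. They are statistical, not computational: the initial estimate is a global minimizer, and the U-statistics have growing order. The best constant $c_0$ and the choice of the ranks in this regime remain open.

\section*{Appendix: Proofs}

Until the proof of Theorem~\ref{thm:lower}, $c_0$ is sufficiently small and $T$ is large. Then $\delta\le2c_0$, $K^2=o(n)$ and $nK^2=o(T)$. Consequently $T_0\ge T/2$, and $T_0/T\to1$ if $d_*=o(T)$.

\subsection*{A.1\quad Preliminaries and the initial estimates}

\emph{Quadratic forms.} Let $N=(N_0,N_1)$ be the centered average of $(x_{t-1}x_{t-1}',x_tx_{t-1}')$ over $l$ consecutive transitions. For a real matrix $M$, $a\in\{0,1\}$ and $y\ge0$,
\begin{equation}\label{eq:hw}
\Prob\big\{|\langle N_a,M\rangle|>C(\|M\|_F\sqrt{y/l}+\|M\|\,y/l)\big\}\le2e^{-y}.
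\end{equation}
Indeed, the linear map from $(z_t)$ to $(x_t)$ has norm at most $\|\Sigma_e^{1/2}\|\sum_s\|\Phi^s\|\le C$. So $l\langle N_a,M\rangle$ is a centered quadratic form in the coordinates of $(z_t)$, with spectral norm at most $C\|M\|$ and Frobenius norm at most $C\sqrt l\|M\|_F$. The Hanson--Wright inequality \citep[Theorem~1.1]{rv} gives \eqref{eq:hw}; infinite sums are handled by truncation.

\emph{Nets.} Consider a form that is linear in each of at most four arguments, each ranging over the unit ball of a normed space. Its supremum is at most twice its maximum over a product of $1/8$-nets. This product can be chosen with at most $17^D$ points, where $D$ is the total real dimension.

\emph{Coupling.} Consider the second segment or a block, and let $t_0$ be the last time of the preceding piece. On the piece considered, put $x_t^\circ=x_t+\Phi^{t-t_0}(x^*-x_{t_0})$, where $x^*$ is a new independent copy of $x_0$. The resulting pieces are stationary, mutually independent, and each is independent of the data that precede its gap. By (A2) and Markov's inequality, with probability tending to one,
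\begin{equation}\label{eq:couple}
\max_t\|x_t\|\le(dT)^C,\qquad\max_t\|x_t-x_t^\circ\|\le(dT)^Ce^{-cK^2}.
\end{equation}

\begin{lemma}\label{lem:init}
With probability tending to one, for $i=1,2$,
\[
\|\tilde B_i-B_i\|+\|\tilde\Sigma_i-d_\bi^{-1}\Sigma_e\{I\}_i\|\le C\delta^{1/8}.
\]
\end{lemma}

\begin{proof}
Put $\epsilon=\delta^{1/8}$, so that $(d_*+K)/T_1\le\epsilon^4$. A matrix with rank at most $k_i$ and spectral norm at most one is a product $RR_1'$ of $d_i\times k_i$ matrices of spectral norm at most one. Apply nets and \eqref{eq:hw} to the first segment, with $y=C(k_1d_1+k_2d_2)+K\le Ck_1k_2(d_*+K)$. This gives $|\langle N_a,M_2\otimes M_1\rangle|\le Ck_1k_2\epsilon^2$ for all such matrices $M_i$. Hence $\ell(\cdot\,;S^{(1)})$ is within $Ck_1k_2\epsilon^2$ of its expectation, uniformly on the constraint set.

The expected criterion exceeds its value at $(B_1,B_2)$ by at least $c\|F_2\otimes F_1-\Phi\|_F^2$. Therefore $\|\check B_2\otimes\check B_1-\Phi\|_F\le C\epsilon\sqrt{k_1k_2}$. Rearranging the entries, this compares the rank-one matrices $\vect(\check B_1)\vect(\check B_2)'$ and $\vect(B_1)\vect(B_2)'$. The normalization and the sign convention then give $\|\check B_i-B_i\|_F\le C\epsilon\sqrt{k_i}$. It follows that $\|\check B_i\|\ge c$. Since $\|\check B_1\|\|\check B_2\|\le\kappa^2$, also $\|\check B_i\|\le C$.

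By \eqref{eq:couple}, we may treat the second segment as independent of the first, at a cost $o(\epsilon)$ in the bounds below. Let $M$ be fixed, with $\|M\|\le C$ and rank at most $k$, where $k\ge k_\bi$. Nets on the two unit spheres of $\R^{d_i}$ and \eqref{eq:hw} give $\|N_a\{M\}_i\|\le Ck\epsilon^2$ with probability at least $1-Ce^{-K}$. We use this for $M=\check B_\bi$, $\check B_\bi'\check B_\bi$ and $I$.

Let $\Gamma_i=\Gamma\{B_\bi'B_\bi\}_i$, whose eigenvalues are of order $k_\bi$. We have $(\Phi\Gamma)\{\check B_\bi\}_i=B_i\Gamma\{B_\bi'\check B_\bi\}_i$ and $\|\check B_\bi-B_\bi\|_*\le C\epsilon k_\bi$. Hence
\[
\|S_{xx,i}-\Gamma_i\|+\|S_{yx,i}-B_i\Gamma_i\|\le C\epsilon k_\bi .
\]
So $\|S_{yx,i}S_{xx,i}^{-1}-B_i\|\le C\epsilon$, and truncation to rank $k_i$ at most doubles this error. Finally, $\Sigma_e=\Gamma-\Phi\Gamma\Phi'$ gives $\Sigma_e\{I\}_i=\Gamma\{I\}_i-B_i\Gamma_iB_i'$, which yields the bound for $\tilde\Sigma_i$.
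\end{proof}

From now on we condition on initial estimates satisfying Lemma~\ref{lem:init}. All bounds are uniform over such estimates. The eigenvalues of $\Omega_i$ then lie in $[c,C]$.

\subsection*{A.2\quad The estimating equations at complex moments}

Let $F_i^0=\Omega_i^{1/2}B_i$ and $F^0=F_2^0\otimes F_1^0$. The stationary mean of $Y_j$ is $\mu=(\Gamma,F^0\Gamma)$. Put $\varrho=1+\kappa^{-5}/2$. For complex $w$ with $|w|\le\varrho$, let
\[
\mu_w=\tilde S+w(\mu-\tilde S)=(\Gamma_w,\ F^0\Gamma_w+R_w),
\]
where
\[
\Gamma_w=\gamma I-w(\gamma I-\Gamma),\qquad R_w=(1-w)\gamma(\tilde F_2\otimes\tilde F_1-F^0).
\]
Since $0\preceq\gamma I-\Gamma\preceq(\gamma-1/\kappa)I$, we have
\begin{equation}\label{eq:disc}
\operatorname{Re}\Gamma_w\succeq(2\kappa)^{-1}I,\qquad\|\Gamma_w\|\le C,\qquad\|R_w\|\le C\delta^{1/8}.
\end{equation}

Let $F_i^0=U_iD_iV_i'$ be the thin singular value decomposition. Let $\cV_i$ be the space of complex matrices $\Delta$ with $(I-U_iU_i')\Delta(I-V_iV_i')=0$; they have rank at most $2k_i$. Let $\cV$ consist of the pairs $h=(\Delta_1,\Delta_2)\in\cV_1\times\cV_2$ with $\langle F_1^0,\Delta_1\rangle=0$. Equip it with the bilinear form $[h,\dot h]=\sum_ik_\bi\langle\Delta_i,\dot\Delta_i\rangle$. The orthogonal projection of arbitrary pairs onto $\cV$ is bounded for $|\cdot|_1$, by its explicit form and (A3). Hence, for $g\in\cV$,
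\begin{equation}\label{eq:dual}
|g|_\infty\le C\sup\{|[g,\dot h]|:\dot h\in\cV,\ |\dot h|_1\le1\}.
\end{equation}
The matrices of rank $k_i$ near $F_i^0$ are parametrized by
\[
F_i(h)=F_i^0+\Delta_i+(I-U_iU_i')\Delta_iV_i(D_i+U_i'\Delta_iV_i)^{-1}U_i'\Delta_i(I-V_iV_i').
\]
The constraint on $\Delta_1$ only removes the rescaling $(aF_1,F_2/a)$. For $|h|_\infty\le c$, the derivative $\dot F_i$ in a direction $\dot h$ has rank at most $2k_i$, and its norm is at most $C$ times that of $\dot\Delta_i$, in each of the three matrix norms.

On such a ball, $\varphi(F(h))$ is holomorphic and $C$-Lipschitz for $|\cdot|_2$. Indeed, the factor $a$ in \eqref{eq:phi} satisfies $|a-1|\le C|h|_\infty$ and $|\dot a|\le C|\dot h|_2/\sqrt{k_1k_2}$, while $|F(h)|_2\le C\sqrt{k_1k_2}$.

A perturbation $N$ of the moments enters the gradient of $\ell$ only through the four matrices $\nu=\cN(N,h)$ given by
\[
\nu_{i0}=k_\bi^{-1}N_0\{F_\bi'F_\bi\}_i,\qquad\nu_{i1}=k_\bi^{-1}N_1\{F_\bi\}_i,\qquad F_i=F_i(h).
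\]
To make this precise, treat $\nu$ as a free variable, and let $G_w(h,\nu)\in\cV$ be the gradient in $h$, for the form $[\cdot,\cdot]$, of
\[
\ell(F_1,F_2;\mu_w)+\sum_ik_\bi\big\{\tfrac12\langle\nu_{i0},F_i'F_i\rangle-\langle\nu_{i1},F_i\rangle\big\}.
\]
By the product rule, the gradient of $\ell(F(h);\mu_w+N)$ is $G_w(h,\cN(N,h))$. We use two norms for $\nu$:
\[
|\nu|_\infty=\max_{i,a}\|\nu_{ia}\|,\qquad|\nu|_\flat=\max_{i,a}\sqrt{k_\bi}\sup\{|\langle\nu_{ia},M\rangle|:\rk M\le k_i,\ \|M\|_F\le1\}.
\]

\begin{lemma}\label{lem:ift}
There are small constants $r_0,r>0$ such that, for $|w|\le\varrho$ and $|\nu|_\infty<r$, the equation $G_w(h,\nu)=0$ has exactly one solution $h=H_w(\nu)$ with $|h|_\infty\le r_0$. It is holomorphic in $(w,\nu)$, and
\[
|H_w(\nu)-H_w(\hat\nu)|_2\le C|\nu-\hat\nu|_\flat .
\]
\end{lemma}

\begin{proof}
Regard $R=R_w$ also as a free variable. With $\Psi=F_2\otimes F_1$, the derivative of $\ell(\cdot\,;\mu_w)$ is $\langle(\Psi-F^0)\Gamma_w-R,\dot\Psi\rangle$, and $\|\dot\Psi\|_*\le C|\dot h|_1$. By \eqref{eq:dual}, $|G_w|_\infty\le C$ on a ball of constant radius in $(h,\nu,R)$, measured in spectral norms. Also $G_w$ vanishes at the origin. Its Jacobian $\cJ_w$ in $h$ at the origin is given by
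\[
[\cJ_wh,\dot h]=\tr\{\Lambda(h)\Gamma_w\Lambda(\dot h)'\},\qquad\Lambda(h)=F_2^0\otimes\Delta_1+\Delta_2\otimes F_1^0 .
\]

We claim that $\cJ_w^{-1}$ is bounded for $|\cdot|_\infty$. Taking $\dot h=\bar h$ and using \eqref{eq:disc} gives
\[
\operatorname{Re}[\cJ_wh,\bar h]\ge c\|\Lambda(h)\|_F^2\ge c|h|_2^2 .
\]
Suppose $|\cJ_wh|_\infty\le1$. Then $|\cJ_wh|_2\le2\sqrt{k_1k_2}$, so $|h|_2\le C\sqrt{k_1k_2}$ and $\|\Delta_i\|_*\le Ck_i$. Put $\bar\Gamma_i=k_\bi^{-1}\Gamma_w\{F_\bi^{0\prime}F_\bi^0\}_i$. This matrix is symmetric and bounded, with real part at least $cI$. Test the equation with a direction having the single nonzero component $\dot\Delta_i$. The term containing $\Delta_\bi$ is at most $C\|\Delta_\bi\|_*\|\dot\Delta_i\|_*\le Ck_\bi\|\dot\Delta_i\|_*$. Therefore
\[
|\langle\Delta_i\bar\Gamma_i,\dot\Delta_i\rangle|\le C\|\dot\Delta_i\|_* .
\]
This extends to all $\dot\Delta_i\in\cV_i$, because $|\langle\Delta_1\bar\Gamma_1,F_1^0\rangle|\le C\|\Delta_1\|_*\le C\|F_1^0\|_*$. Directions of rank one now give
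\[
\|U_i'\Delta_i\bar\Gamma_i\|\le C,\qquad\|(I-U_iU_i')\Delta_iV_i\,(V_i'\bar\Gamma_iV_i)\|\le C .
\]
Both $\bar\Gamma_i$ and $V_i'\bar\Gamma_iV_i$ have bounded inverses. Hence $\|\Delta_i\|\le C$, proving the claim.

By Cauchy's estimates, $D_hG_w-\cJ_w$ has norm at most $C(|h|_\infty+|\nu|_\infty+\|R\|)$ for $|\cdot|_\infty$. Choose $r_0$ small, and then $r$ and $c_0$ smaller. The map $h\mapsto h-\cJ_w^{-1}G_w(h,\nu)$ is then a contraction of the ball $|h|_\infty\le r_0$, with factor $1/2$. This gives existence, uniqueness and holomorphy. It also shows that $\mathcal A=(D_hG_w)^{-1}$ is bounded for $|\cdot|_\infty$.

As the inverse of a Hessian, $\mathcal A$ is symmetric for $[\cdot,\cdot]$. Its adjoint for $|\cdot|_2$ is thus its complex conjugate, which has the same $|\cdot|_\infty$ norm. The spectral radius of $\mathcal A^*\mathcal A$ is therefore bounded, so $\mathcal A$ is bounded for $|\cdot|_2$ as well. Finally, $\dot F_i$ and $F_i'\dot F_i$ have rank at most $2k_i$, so $|D_\nu G_w[\dot\nu]|_2\le C|\dot\nu|_\flat$. Implicit differentiation on the convex set $|\nu|_\infty<r$ completes the proof.
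\end{proof}

For $N$ near zero, the stationary points of $\ell(F(h);\mu_w+N)$ with $|h|_\infty\le r_0$ are the solutions of
\begin{equation}\label{eq:fixed}
h=H_w(\cN(N,h)).
\end{equation}
Since $\cN$ is linear in $N$, there is exactly one, and it is holomorphic in $N$. Evaluating $\varphi$ at it defines a holomorphic function on a neighborhood of the disc $\{\mu_w:|w|\le\varrho\}$.

At $w=0$, the stationary point is $(\tilde F_1,\tilde F_2)$ up to rescaling, by Lemma~\ref{lem:init} and uniqueness. So this function continues $f$, and we keep that name. At $w=1$, the stationary point is $h=0$, so $f(\mu)=\theta$. Write $f_m^w=D^mf(\mu_w)/m!$.

\subsection*{A.3\quad Bounds for the Taylor coefficients}

Let $\cZ$ be a standard complex Gaussian vector in the complexification of $\cH$. For a symmetric tensor $Q_m$ we have $\E|Q_m(\cZ)|^2=m!\|Q_m\|_F^2$. We also use Gaussian hypercontractivity \citep[Chapter~5]{janson}: a polynomial of degree $m$ satisfies $\|Q\|_{L^q}\le(q-1)^{m/2}\|Q\|_{L^2}$ for $q\ge2$. Call a set \emph{balanced} if it is stable under multiplication by complex numbers of modulus at most one.

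\begin{lemma}\label{lem:bal}
Let $\cD$ be open and balanced, with $\Prob(\tau\cZ\in\cD)\ge1/2$. Let $\phi$ be holomorphic and $\lambda$-Lipschitz on $\cD$ for $\|\cdot\|_F$, with $\phi(0)=0$. Then for $y\ge0$,
\[
\Prob\{\tau\cZ\in\cD,\ |\phi(\tau\cZ)|>C\lambda\tau\sqrt{1+y}\}\le e^{-y}.
\]
\end{lemma}

\begin{proof}
Extend the real and imaginary parts of $\phi$ to $\lambda$-Lipschitz functions on the whole space. By Gaussian concentration, the extension evaluated at $\tau\cZ$ is sub-Gaussian at scale $C\lambda\tau$ about its mean $\beta$. Both the law of $\cZ$ and the set $\cD$ are invariant under multiplication by $e^{\mathrm i\alpha}$. Averaging over $\alpha$ and using the mean value property gives $\E[\phi(\tau\cZ);\tau\cZ\in\cD]=0$. Hence $|\beta|/2\le C\lambda\tau$, and the bound follows.
\end{proof}

\begin{lemma}\label{lem:kernel}
There is a constant $c_1>0$ such that, with $\tau=c_1(d_*+K)^{-1/2}$, the following hold for $|w|\le\varrho$, $1\le m\le K$ and $q\ge2$:
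\[
m!\,\|f_m^w\|_F^2\le C\tau^{-2(m-1)},\qquad\|f_m^w(\cZ)\|_{L^q}\le C\tau^{-(m-1)}\big\{\sqrt q+(2q)^{m/2}e^{-K/q}\big\}.
\]
\end{lemma}

\begin{proof}
Fix $w$. We iterate \eqref{eq:fixed}, and show that for $N=\tau\cZ$ the iterates remain in the domain of $H_w$ with high probability.

\emph{Step 1: the iterates are uniformly Lipschitz.} Define
\[
\|N\|_\square=\max_a\sup\{|\langle N_a,M_2\otimes M_1\rangle|:\rk M_i\le k_i,\ \|M_i\|_F\le1\},
\]
where the $M_i$ are complex. For $h,\hat h$ in the ball of radius $r_0$, the matrices $F_i$ and $F_i'F_i$ have Frobenius norm at most $C\sqrt{k_i}$. Their increments have rank at most $2k_i$ and Frobenius norm at most $C|h-\hat h|_2/\sqrt{k_\bi}$. Therefore
\begin{equation}\label{eq:Nlip}
|\cN(N,h)-\cN(\hat N,\hat h)|_\flat\le C\|N-\hat N\|_F+C\frac{\|N\|_\square}{\sqrt{k_1k_2}}\,|h-\hat h|_2 .
\end{equation}
Let $\cD_0=\{\|N\|_\square<r_1\sqrt{k_1k_2}\}$ and $\nu^0=0$, where $r_1\le1$ is a small constant. Recursively, on $\cD_j$ define
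\[
h^j(N)=H_w(\nu^j(N)),\qquad\nu^{j+1}(N)=\cN(N,h^j(N)),
\]
and put
\[
\cD_{j+1}=\Big\{N\in\cD_j:\max_{|z|\le1}|\nu^{j+1}(zN)|_\infty<r\Big\}.
\]
Each $\cD_j$ is open and balanced. The maps $h^j$ and $\nu^{j+1}$ are holomorphic on it, and $\nu^{j+1}(0)=0$.

Let $\lambda_j$ be the Lipschitz constant of $\nu^j$ on $\cD_{j-1}$, from $\|\cdot\|_F$ to $|\cdot|_\flat$, with $\lambda_0=0$. Lemma~\ref{lem:ift} and \eqref{eq:Nlip} compare any two points of $\cD_j$ directly, so convexity of $\cD_j$ is not needed. They give $\lambda_{j+1}\le C+Cr_1\lambda_j$. For small $r_1$ it follows that $\lambda_j\le C$ for all $j$. Hence $h^j$ is $C$-Lipschitz on $\cD_j$ for $|\cdot|_2$. Moreover, for unit vectors $u_1,u_2$, the function $u_1'\nu_{ia}^{j+1}u_2$ is $Ck_\bi^{-1/2}$-Lipschitz on $\cD_j$.

\emph{Step 2: the domains have high probability.} Write $M_i=RR_1'$ with $\|R\|\le1$ and $\|R_1\|_F\le1$, both of size $d_i\times k_i$. Nets give
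\[
\|\cZ\|_\square\le C(k_1d_1+k_2d_2+K)^{1/2}\le C\{k_1k_2(d_*+K)\}^{1/2}
\]
with probability at least $1-e^{-4K}$. For small $c_1$, therefore, $\Prob(\tau\cZ\notin\cD_0)\le e^{-4K}$.

Suppose $\Prob(\tau\cZ\in\cD_j)\ge1/2$. By the maximum principle, only $|z|=1$ matters in the definition of $\cD_{j+1}$. On $\cD_0$ we have $\|N\|_F\le2p\|N\|_\square\le2p^2$. By Step 1, we may thus restrict $z$ to a grid of $Cp^2$ points, at the cost of an error $r/2$. Apply Lemma~\ref{lem:bal} to $u_1'\nu_{ia}^{j+1}(zN)u_2$, for $z$ in this grid and $u_1,u_2$ in nets of the unit ball of $\mathbb C^{d_i}$. Recall that $\log p\le K$. Outside an event of probability $e^{-4K}$, if $\tau\cZ\in\cD_j$ then
\[
\max_{|z|\le1}\|\nu_{ia}^{j+1}(z\tau\cZ)\|\le\frac r2+C\tau\sqrt{\frac{d_i+K}{k_\bi}}\le\frac r2+Cc_1<r
\]
for all $i,a$. The choice of $c_1$ does not depend on $j$. By induction,
\begin{equation}\label{eq:DK}
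\Prob(\tau\cZ\notin\cD_K)\le(K+1)e^{-4K}\le e^{-3K}.
\end{equation}

\emph{Step 3: the coefficients.} Since $\cN$ is linear in $N$, the iterate $h^j(N)$ differs from the solution of \eqref{eq:fixed} by $O(\|N\|_F^{j+1})$ as $N\to0$. So $\phi(N)=\varphi(F(h^K(N)))$ has the Taylor coefficients $f_m^w$ for $m\le K$. On the balanced set $\cD_K$,
\[
f_m^w(N)=\frac1{2\pi}\int_0^{2\pi}\phi(e^{\mathrm i\alpha}N)e^{-\mathrm im\alpha}\,d\alpha .
\]
Thus $f_m^w$ is $C$-Lipschitz on $\cD_K$. Put $\xi=f_m^w(\tau\cZ)$. Use Lemma~\ref{lem:bal} on the event $\tau\cZ\in\cD_K$. On its complement, use H\"older's inequality, hypercontractivity and \eqref{eq:DK}. This gives
\[
\|\xi\|_{L^q}\le C\tau\sqrt q+(2q-1)^{m/2}e^{-3K/(2q)}\|\xi\|_{L^2}.
\]
For $q=2$, the last coefficient is at most $(\sqrt3\,e^{-3/4})^K\le1/2$. Hence $\|\xi\|_{L^2}\le C\tau$. Both claims follow, because $\xi=\tau^mf_m^w(\cZ)$.
\end{proof}

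Now expand the polynomial $P$ at the true mean: $P(\mu+N)=P(\mu)+\sum_{m=1}^KP_m(N)$. For $1\le s<m$, let $\|P_m\|_{(s)}$ be the spectral norm of $P_m$ viewed as a matrix on $\cH^{\otimes s}\times\cH^{\otimes(m-s)}$.

\begin{lemma}\label{lem:P}
We have $\sqrt T|P(\mu)-\theta|\to0$ and $\|P_1-f_1^1\|_F\to0$. For $1\le m\le K$,
\[
m!\,\|P_m\|_F^2\le C\tau^{-2(m-1)} .
\]
For each fixed $m$ and $1\le s<m$, $\tau^{m-1}\|P_m\|_{(s)}\to0$.
\end{lemma}

\begin{proof}
By the binomial formula, $P_m$ is the Taylor polynomial of degree $K-m$ of $w\mapsto f_m^w$ at $w=0$, evaluated at $w=1$. This includes $m=0$, with $P_0=P(\mu)$. Cauchy's estimates on $|w|=\varrho$ give, in any norm,
\[
\|P_m\|\le C\sup_w\|f_m^w\|,\qquad\|P_m-f_m^1\|\le C\varrho^{-(K-m)}\sup_w\|f_m^w\| .
\]
So $P_m$ obeys both bounds of Lemma~\ref{lem:kernel}, and $\|P_1-f_1^1\|_F\to0$. Applying the estimate to $f-\theta$ gives $|P(\mu)-\theta|\le C\varrho^{-K}\sqrt{k_1k_2}=o(T^{-1/2})$.

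For the last claim we use the elementary half of the moment estimate of \citet{latala}, with a direct proof. Let $\cZ_1,\dots,\cZ_m$ be independent copies of $\cZ$. For independent uniform phases $\omega_j$,
\[
m!\,P_m(\cZ_1,\dots,\cZ_m)=\E_\omega\Big[\bar\omega_1\cdots\bar\omega_m\,P_m\Big(\sum_j\omega_j\cZ_j\Big)\Big].
\]
Hence $\|P_m(\cZ_1,\dots,\cZ_m)\|_{L^q}\le C_m\|P_m(\cZ)\|_{L^q}$. Any tensor $A$ of order $s\ge1$ satisfies $\|A(\cZ_1,\dots,\cZ_s)\|_{L^q}\ge c\sqrt q\|A\|_F$, as is seen by conditioning on $\cZ_2,\dots,\cZ_s$. Apply this first to the first $s$ arguments of $P_m$, and then to the others. For every unit $A\in\cH^{\otimes s}$ we get
\[
\|P_m(\cZ_1,\dots,\cZ_m)\|_{L^q}\ge c\sqrt q\,\|P_m(A,\cZ_{s+1},\dots,\cZ_m)\|_{L^q}\ge c^2q\,\|P_m(A,\cdot)\|_F .
\]
Since $K\to\infty$, the second bound of Lemma~\ref{lem:kernel} gives $\limsup\tau^{m-1}\|P_m\|_{(s)}\le C_mq^{-1/2}$ for every fixed $q$. Let $q\to\infty$.
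\end{proof}

\subsection*{A.4\quad Proofs of the results in Sections \ref{sec:asymp} and \ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: orthogonal decomposition.} Compute $\U$ with center $\mu$. The value of $\tilde\sigma^2$ is unchanged if $P(\mu)$ is subtracted from $P$. By Lemma~\ref{lem:P} and \eqref{eq:couple}, replacing the blocks by their coupled versions changes $\sqrt{T_0}\tilde\theta$ and $\tilde\sigma^2$ by at most $(dT)^{CK}e^{-cK^2}\to0$. So we may assume that the $\eta_j=\sqrt L(Y_j-\mu)$ are i.i.d., centered and independent of the initial estimates.

By \eqref{eq:hw}, $\|\langle\eta_j,M\rangle\|_{L^4}\le C\|M\|_F$ for $M\in\cH$. The singular value decomposition extends this to $\big\|\,\|A\eta_j\|\,\big\|_{L^4}\le C\|A\|_F$ for every linear map $A$ into a Euclidean space. Iterating, any tensor $A$ of order $m$ satisfies
\begin{equation}\label{eq:L4}
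\|A(\eta_1,\dots,\eta_m)\|_{L^4}\le C^m\|A\|_F .
\end{equation}
For $I\subset\{1,\dots,n\}$ with $|I|=m$, put
\[
W_I=T_0^{-(m-1)/2}P_m(\eta_j:j\in I),\qquad Z_m=n^{m/2}\binom nm^{-1}\sum_{|I|=m}W_I .
\]
Then $\sqrt{T_0}(\tilde\theta-P(\mu))=\sum_{m=1}^KZ_m$. Each $W_I$ has conditional mean zero in each of its arguments, so distinct $W_I$ are orthogonal. Since $K^2=o(n)$, we have $\binom nm\ge n^m/(2\,m!)$ for $m\le2K$. By \eqref{eq:L4} and Lemma~\ref{lem:P},
\begin{equation}\label{eq:sm}
s_m^2:=\E Z_m^2=n^m\binom nm^{-1}\E W_I^2\le C(C\delta)^{m-1}\le C4^{-m}.
\end{equation}
Let $\sigma_T^2=\sum_{m\le K}s_m^2\le C$. It follows already that $\sqrt T(\tilde\theta-\theta)=O_P(1)$.

At $\mu$, the derivative $h$ of the stationary point in a direction $N$ solves $[\cJ_1h,\dot h]=\langle N_1-F^0N_0,\Lambda(\dot h)\rangle$. For a single centered transition, $N_1-F^0N_0=\Omega^{1/2}e_tx_{t-1}'$. After undoing the weighting and the rescaling, this is equation \eqref{eq:zeta}. So $f_1^1(\eta_j)=L^{-1/2}\sum_tD\psi[\zeta_t]$, a normalized sum of stationary martingale differences. Thus $s_1^2=v^2(\Omega)+o(1)$, and
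\begin{equation}\label{eq:sigma}
v^2(\Omega)-o(1)\le\sigma_T^2\le v^2(\Omega)+C\delta+o(1).
\end{equation}

\emph{Step 2: overlapping products concentrate.} Fix $m$ and $l$, and let $\omega_{IJ}$ be bounded deterministic weights. We claim that
\begin{equation}\label{eq:overlap}
\Var\Big(n^{-(m+l)/2}\sum_{|I|=m,\ |J|=l,\ I\cap J\ne\emptyset}\omega_{IJ}W_IW_J\Big)\to0 .
\end{equation}
This is a fourth-moment computation of the kind used by \citet{dj}. The covariance of $W_IW_J$ and $W_{\hat I}W_{\hat J}$ is bounded, by \eqref{eq:L4}. It vanishes if some index lies in exactly one of the four sets. Among the remaining quadruples, those in which some index lies in three or more sets number $O(n^{m+l-1})$. They contribute $O(1/n)$.

There remain $O(n^{m+l})$ quadruples in which every index lies in exactly two sets. For these, $I\cap J$ is disjoint from $\hat I\cup\hat J$. If $I=J$, the two products are independent. If $I\ne J$, then $\E W_IW_J=0$, and we may assume by symmetry that $s=|I\cap J|<m$. Integrate out the $\eta_j$ with $j\in I\cap J$. The result is a multilinear form in the other $\eta_j$, whose tensor has Frobenius norm at most
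\[
C^s\,T_0^{-(m-1)/2}\|P_m\|_{(s)}\cdot T_0^{-(l-1)/2}\|P_l\|_F .
\]
Here we used that the covariance operator of $\eta_j$ is bounded. The display tends to zero by Lemma~\ref{lem:P}, as $T_0\ge\tau^{-2}$. By \eqref{eq:L4} and the Cauchy--Schwarz inequality, these covariances are uniformly $o(1)$. This proves \eqref{eq:overlap}.

\emph{Step 3: normality.} Pass to a subsequence along which every $s_m$ converges. Then $\sigma_T\to\sigma$ for some $\sigma$, by \eqref{eq:sm}. Fix $m_0$. Write $\sum_{m\le m_0}Z_m=\sum_{j=1}^n\xi_j$, where $\xi_j$ collects the terms with $\max I=j$. The $\xi_j$ are martingale differences.

The sum $\sum_j\xi_j^2$ involves only pairs with $\max I=\max J$. So \eqref{eq:overlap} gives $\sum_j\xi_j^2-\sum_{m\le m_0}s_m^2\to0$ in $L^2$. Next consider the fourth moment of the part of $\xi_j$ of order $m$. A nonzero term needs every index other than $j$ to appear at least twice. There are $O(n^{2m-2})$ such terms, each of size $O(n^{-2m})$. Hence $\sum_j\E\xi_j^4=O(1/n)$.

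A martingale difference array with $\E\max_j\xi_j^2\to0$ and $\sum_j\xi_j^2\to s^2$ in probability has sum converging to $N(0,s^2)$ \citep[Theorem~3.2]{hh}. Apply this, and let $m_0\to\infty$ using \eqref{eq:sm}. We obtain
\begin{equation}\label{eq:clt}
\sqrt{T_0}(\tilde\theta-\theta)\Rightarrow N(0,\sigma^2).
\end{equation}

\emph{Step 4: the variance estimate.} By the characterization of $\U$,
\[
\tilde\sigma^2=\sum_{m,l=1}^K(Z_mZ_l-V_{ml}),\qquad V_{ml}=n^{(m+l)/2}\binom nm^{-1}\binom{n-m}l^{-1}\sum_{I\cap J=\emptyset}W_IW_J ,
\]
where $|I|=m$ and $|J|=l$. The statistic $V_{ml}$ is a completely degenerate U-statistic of order $m+l$. Symmetrizing its kernel does not increase the $L^2$ norm, so
\[
\E V_{ml}^2\le\binom nm\binom nl\binom n{m+l}^{-1}s_m^2s_l^2\le2^{m+l+1}s_m^2s_l^2 .
\]
With \eqref{eq:sm}, this gives the summable bound $\E|Z_mZ_l-V_{ml}|\le C2^{-(m+l)/2}$.

For fixed $m$ and $l$, the disjoint pairs in $Z_mZ_l$ contribute $(1+O(1/n))V_{ml}$. The overlapping pairs have mean $s_m^2\mathbf 1\{m=l\}$, and their variance tends to zero by \eqref{eq:overlap}. Dominated convergence gives $\E|\tilde\sigma^2-\sigma_T^2|\to0$. With \eqref{eq:sigma}, this proves the bounds on $\tilde\sigma^2$.

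\emph{Step 5: conclusion.} Let $g\in\cT$ solve $\tr\{\Omega\dot\Phi(g)\Gamma\dot\Phi(h)'\}=D\psi[h]$ for all $h\in\cT$. Then $D\psi[\zeta_t]=e_t'\Omega\dot\Phi(g)x_{t-1}$, so
\begin{equation}\label{eq:v}
v^2(\Omega)=\tr\{\Omega\Sigma_e\Omega\,\dot\Phi(g)\Gamma\dot\Phi(g)'\}.
\end{equation}
Both the quadratic form defining $g$ and the one in \eqref{eq:v} are comparable to $|\cdot|_2^2$. Hence $v(\Omega)$ is comparable to the norm of $D\psi$ on $\cT$, and so to $v(I)$.

If $\liminf v(I)>0$, then $\sigma>0$ by \eqref{eq:sigma}, and \eqref{eq:clt} with Step 4 gives the studentized limit. The argument applies to every subsequence, and to every sequence of initial estimates satisfying Lemma~\ref{lem:init}. The conditional convergence is therefore uniform over such estimates, and the conclusions hold unconditionally.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Now $\delta\to0$, so $T_0/T\to1$, and $\sigma_T^2-v^2(\Omega)\to0$ by \eqref{eq:sigma}. Part (i) follows from \eqref{eq:clt} and Step 4 above.

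For (ii), separability gives
\[
(d_1^{-1}\Sigma_e\{I\}_2)\otimes(d_2^{-1}\Sigma_e\{I\}_1)=\beta\Sigma_e,\qquad\beta=\tr(\Sigma_e)/p\in[1/\kappa,\kappa].
\]
By Lemma~\ref{lem:init}, $\|\beta\Omega-\Sigma_e^{-1}\|\to0$. The variance $v^2(\Omega)$ is unchanged when $\Omega$ is multiplied by a scalar. A change of $\Omega$ by $\epsilon$ in spectral norm changes $g$ by $O(\epsilon)$ in $|\cdot|_2$, and hence changes \eqref{eq:v} by $O(\epsilon)$. So $v^2(\Omega)\to v^2$, and (ii) follows in the same way.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:svd}]
We treat a left singular vector; the other case follows by transposition. For complex $B$ with $\|B-B_i\|\le c$, let $\Pi(B)$ be the Riesz projection of $BB'$ for a small fixed circle about $s^2$. The resolvent is bounded on that circle. So $\Pi$ is holomorphic, symmetric, of rank one, and Lipschitz in spectral norm, with constants depending on $\kappa$ and the gap. The functions
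\[
u(B)=\Pi u/(u'\Pi u)^{1/2},\qquad s(B)=\{u(B)'BB'u(B)\}^{1/2}
\]
are then holomorphic and Lipschitz. For real $B$ they are the singular vector and the singular value. This proves admissibility.

Put $a_\perp=a-(a'u)u$. The direction $\Delta_i=(a_\perp u'-ua_\perp')B_i$, $\Delta_\bi=0$, belongs to $\cT$ and has $\|\Delta_i\|_F\le C\|a_\perp\|$. It is an infinitesimal rotation, along which $u$ has derivative $a_\perp$. So $D\psi$ has norm at least $c\|a_\perp\|$ on $\cT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We hide a random direction in the model, as in the lower bounds for regression of \citet{cg}. To keep the visible coordinate unchanged, we define the process backward in time.

Suppose first that $d_1/k_2\ge d_2/k_1$, so that $d_1/(Tk_2)\to\infty$. Let $\Pi_k$ denote the projection onto the first $k$ coordinates. Choose $J\subset\{2,\dots,d_1\}$ with $|J|\ge(d_1-1)/2$, on which the diagonal of $\frac12\Pi_{k_1}$ has a constant value $\lambda\in\{0,\frac12\}$. Let $u$ be supported on $J$, with independent entries $\pm|J|^{-1/2}$. Let $\epsilon^2=b_1(Tk_2)^{-1/2}$ for a large fixed $b_1$. Consider the stationary Gaussian process
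\[
y_t=\Theta y_{t+1}+\varepsilon_t,\qquad\Theta=\tfrac12\Pi_{k_1}+\epsilon\,u\,(1,0,\dots,0),
\]
where the $\varepsilon_t$ are i.i.d. $N(0,I_{d_1})$. Let $G$ be its covariance matrix.

Read forward in time, $(y_t)$ is a VAR(1) process with coefficient $\Phi_1=G\Theta'G^{-1}$, which has rank $k_1$. Its coefficient and innovation covariance are within $O(\epsilon)$ of $\frac12\Pi_{k_1}$ and $I$ in spectral norm. Let the first $k_2$ columns of $X_t$ be independent copies of $y_t$, and let the other columns be standard white noise. This is an RRMAR model with
\[
B_1=\Phi_1/\beta,\qquad B_2=\beta\,\Pi_{k_2},\qquad\beta=\|\Phi_1\|_F/\sqrt{k_1}.
\]
It belongs to $\mathcal P$ for large $T$. So does the null model $\epsilon=0$, for which $B_1[1,1]=1$ and $\beta=\frac12$.

By rotational symmetry within $J$, neither $\Phi_1[1,1]$ nor $\beta$ depends on $u$. The pair $(y_{t,1},u'y_t)$ is independent of the orthogonal coordinates. Let $g=(g_{jl})$ be its covariance matrix. The stationarity equations give $g_{11}=\frac43$ and $2g_{12}=\epsilon g_{11}+\lambda g_{12}$, so $g_{12}\asymp\epsilon$. In these two coordinates, the first row of $G\Theta'$ is $(g_{11}/2,\,2g_{12})$. Hence
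\[
\beta\,B_1[1,1]=\Phi_1[1,1]=\frac12-\frac{3g_{12}^2}{2\det g}\le\frac12-c\epsilon^2 .
\]
So at least one of the two contrasts
\[
\sqrt{k_2}\,B_1[1,1],\qquad\sqrt{k_1/k_2}\,\langle\Pi_{k_2},B_2\rangle=\sqrt{k_1k_2}\,\beta
\]
differs from its null value by at least $c\sqrt{k_2}\,\epsilon^2=cb_1/\sqrt T$. For large $b_1$ this exceeds $2b/\sqrt T$.

It remains to show that the mixture over $u$ cannot be distinguished from the null. Condition on the whole paths of the first coordinate in the $k_2$ columns. Their law does not depend on $\epsilon$ or $u$. In each column, the coordinates in $J$ are then their null versions shifted by $\epsilon u\,\omega_t$, where $\omega_t=\sum_{s\ge0}\lambda^sy_{t+1+s,1}$. The other coordinates are unaffected.

Let $\Sigma_\lambda\succeq cI$ be the covariance matrix of the null AR(1) series at times $0,\dots,T$. Let $Q$ be the sum of $\omega'\Sigma_\lambda^{-1}\omega$ over the $k_2$ columns, so that $\E Q\le CTk_2$. With $\hat u$ an independent copy of $u$, the conditional chi-square divergence of the mixture from the null is
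\[
\E_{u,\hat u}\exp(\epsilon^2Q\,u'\hat u)-1\le\exp\{\epsilon^4Q^2/(2|J|)\}-1 .
\]
The exponent is $O_P(b_1^2Tk_2/d_1)=o_P(1)$. Thus the conditional total variation distance tends to zero in probability, and the unconditional one tends to zero. An estimator with error at most $b/\sqrt T$ would distinguish the null from the mixture. Its two error probabilities therefore sum to at least $1-o(1)$, which gives the bound $1/2$.

If instead $d_2/k_1>d_1/k_2$, exchange the roles of rows and columns. Then $B_1=\Pi_{k_1}$ and $B_2=\Phi_1$, and the same argument applies to the contrast $\sqrt{k_1}\,B_2[1,1]$.
\end{proof}

\end{document}
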